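\documentclass[11pt,reqno]{article}
\usepackage[left=2.5cm,top=3cm,right=2.5cm,bottom=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ed}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}

\title{Learning Finite-Fuel Singular Control with Uncontrolled Volatility\\ from One Push per Episode}
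\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax sample complexity exponent of model-free reinforcement learning for a class of finite-horizon, finite-fuel singular control problems. The state has any dimension, the control has $m$ directions, and no convexity is assumed. The control does not affect the volatility or the observed unit price, and it changes the drift only within the range of the volatility. This change of drift and the costs are bounded and have $s\ge2$ bounded derivatives in the amount of control. The learner is given a finite class $\V$ that contains the optimal value function, but no class of models or likelihood ratios. We show that $\epsilon^{-2-m/s-o(1)}\log(2|\V|)$ episodes suffice to find an $\epsilon$-optimal singular control law, with no dependence on the state dimension. Each episode consists of one random push at time zero followed by inaction. In the worst case, no adaptive or randomized exploration improves the exponent. The result is statistical, as the algorithm compares all pairs in $\V$. Two examples show that the bound fails if the volatility is controlled, or if the same data are used with a class of control laws in place of $\V$.
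\end{abstract}

\section{Introduction}

A singular control moves a diffusion by a monotone process that may jump. Problems in which the total movement is limited, known as finite-fuel problems, go back to \citet{BC67} and \citet{BSW80}. They also describe capacity expansion, irreversible reinsurance and the extraction of a finite resource. When the coefficients are unknown, the policy must be learned from data. For regular controls, the continuous-time reinforcement learning (RL) theory of \citet{WZZ20} and \citet{JZ22,JZ23} explores by drawing a fresh random action at every instant. This does not carry over to monotone controls, because a random push cannot be taken back.
\vskip 5pt
\citet{LLY25a} propose an RL framework for one-dimensional singular control that does without such randomization. Their policy, the singular control law, is a region in the space of state, time and accumulated control. They characterize the optimal value function and two q-functions by a martingale property, required under every admissible control. Their Scheme-3 fits a parametric family to this property, and is illustrated numerically with off-policy data. \citet{LLY25b} introduce a randomized activation time, and \citet{LY26} develop a policy gradient method. These works raise a basic question. If a family of candidates contains the optimal value function, how many episodes are needed to find a good law, and which controls should generate them?
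\vskip 5pt
The finite-sample results for singular control that we know of estimate the model or its invariant density in an ergodic problem; see \citet{CST24}, \citet{CHT24} and \citet{PYY26}. Model-free guarantees for Markov decision processes usually require the class to be closed under the Bellman operator \citep{MS08}, or require a second class that contains a likelihood ratio \citep{ZHHJL22}. In general, good coverage and a class containing the value function are not enough \citep{FKSX22}. \citet{XJ21} need no such closure, but require the transition density to be bounded relative to the data distribution. For a nondegenerate diffusion in $\R^d$ observed with time step $h$, that bound is at least of order $h^{-d/2}$. The closest positive results use special structure. \citet{TVR99} learn optimal stopping rules from uncontrolled trajectories, and \citet{Mou26} exploits ellipticity in problems with regular controls.
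\vskip 5pt
We answer the question for finite-fuel problems with $m$ control directions and any state dimension, under Assumption \ref{as1}. Its main requirements are that the control leave the volatility and the unit price unchanged, that it act on the drift through a bounded Girsanov kernel, and that this kernel and the bounded costs have $s\ge2$ bounded derivatives in the amount of control. First, we prove a quantitative martingale characterization (Theorem \ref{thm:char}). If the class $\V$ contains a good approximation of the optimal value function, finitely many moment inequalities under a single behavior policy bound the excess cost of each candidate's law. The behavior policy pushes once, at time zero. Second, we deduce that $\epsilon^{-2-m/s-o(1)}\log(2|\V|)$ such episodes give an $\epsilon$-optimal law (Theorem \ref{thm:upper}). Neither the state dimension nor the number of time steps enters this bound. Third, the exponent $2+m/s$ is optimal among all learners, however they explore (Theorem \ref{thm:lower}). In particular, no entropy regularization can improve it in the worst case. To our knowledge, this is the first minimax result for model-free learning of singular controls with general function approximation.
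\vskip 5pt
The method is to replay each candidate law on the recorded path, and to keep only the stretch during which the replayed control is near the level actually held. This weights paths wrongly, by an unknown likelihood ratio. We do not estimate that ratio. We choose tests for which the wrong weights cause an error proportional to the error of the candidate itself. A monotone control passes through the levels only once, so Gronwall's inequality in the amount of fuel closes the estimate. Several ingredients are borrowed. Pairwise tests on the set where one candidate exceeds another come from density estimation \citep{Y85}, and pairwise comparison of value functions is used by \citet{XJ21}. Kernel smoothing in the action appears in \citet{KZ18}. The lower bound follows the bandit arguments of \citet{ACFS02} and \citet{K04}.
\vskip 5pt
Section \ref{sec:form} states the problem and approximates it on a grid. Section \ref{sec:tests} constructs the tests and proves the martingale characterization. Section \ref{sec:alg} gives the algorithm, the two sample complexity bounds, and two examples that mark the limits of the result.

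\section{Problem Formulation and Grid Control Laws}
\label{sec:form}

\subsection{The model and standing assumptions}

Let $G\in\R^{d\times m}$ be a known matrix of control directions. A \emph{control} is an adapted c\`adl\`ag process $\xi$ with values in $[0,1]^m$, non-decreasing coordinates and $\xi_{0-}=0$. It may be defined on any filtered space that carries a Brownian motion $B$ and an $\mathcal F_0$-measurable initial state, whose law is fixed but unknown. The state follows
\[
dX_t=\mu(X_t+G\xi_t,t,\xi_t)\,dt+\sigma(X_t+G\xi_t,t)\,dB_t-G\,d\xi_t .
\]
We work with the observable continuous process $Z=X+G\xi$, which satisfies
\begin{equation}\label{dyn}
dZ_t=\mu(Z_t,t,\xi_t)\,dt+\sigma(Z_t,t)\,dB_t .
\end{equation}
The cost of $\xi$ is
\begin{equation}\label{cost}
J(\xi)=\E\bigg[\int_0^TH(Z_t,t,\xi_t)\,dt+F(Z_T,\xi_T)+\int_{[0,T]}c(Z_t,t)\cdot d\xi_t\bigg],
\end{equation}
and $J^*$ is its infimum over all controls. The optimal value function $V(z,t,y)$ is the corresponding infimum for the problem started from $Z_t=z$, $\xi_{t-}=y$. A discount factor can be absorbed into $H$, $F$ and $c$.

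\begin{assumption}\label{as1}
All coefficients are Borel. There are an integer $s\ge2$ and a constant $K$ such that:\\
(a) $\mu$ and $\sigma$ are Lipschitz in $z$ and bounded at $z=0$, uniformly in the other variables.\\
(b) $\mu(z,t,y)=\mu(z,t,0)+\sigma(z,t)\gamma(z,t,y)$, where $\gamma(z,t,0)=0$. The functions $\gamma,H,F$ are $C^s$ in $y$, and their $y$-derivatives of orders $0,\dots,s$ have Euclidean norm at most $K$.\\
(c) Each coordinate $c_j$ is $C^{2,1}$, and the quantities
\[
|c_j|,\qquad |\sigma^\top\nabla c_j|,\qquad \big|\partial_tc_j+\mu(\cdot,\cdot,0)\cdot\nabla c_j+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2c_j)\big|
\]
are at most $K$.
\end{assumption}

Throughout, $C$ denotes a constant that may change from line to line and depends only on $(K,T,m,s)$. It does not depend on $d$, on the dimension of $B$, or on the Lipschitz constants in (a). Every realized cost is bounded in absolute value by $\bar K:=K(T+1+m)$.

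\begin{remark}
For $d=m=G=1$ this is the model of \citet{LLY25a}, restricted to finite fuel, bounded smooth costs, and a volatility and price that are constant along the direction of the push. In higher dimensions, $\sigma$ and $c$ may depend on any number of uncontrolled factors. If $\sigma$ has a bounded inverse, the condition on $\gamma$ holds for any drift with bounded continuous $y$-derivatives of orders $1,\dots,s$.
\end{remark}

Fix a resolution $\eta$ with $1/\eta$ an integer, and set
\[
\Lambda=\sqrt{\log(1/\eta)},\qquad \Y=\{0,\eta,2\eta,\dots,1\}^m,\qquad n=m/\eta .
\]
We always assume $\eta\le\eta_0$, where $\eta_0\le1/3$ is small enough in terms of $(K,T,m,s)$. A factor $e^{C\Lambda}$ absorbs constants and powers of $\Lambda$, and equals $\eta^{-o(1)}$. Let $\T$ be any finite partition of $[0,T]$ with mesh at most $\eta^4$, and let $t^+$ denote the successor of $t$ in $\T$. We write $y^j$ for the coordinates of $y$ and $\mathbf e_j$ for the unit vectors.

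\begin{definition}[grid law]
A grid law is a Borel partition $\Xi=(W,P_1,\dots,P_m)$ of $\R^d\times\T\times\Y$ with $P_j\subset\{y^j<1\}$. At each time in $\T$, as long as the current triple $(Z_t,t,y)$ lies in some $P_j$, the law \emph{pushes} $y$ to $y+\eta\mathbf e_j$. Once the triple lies in $W$, the law \emph{waits} until $t^+$, or stops if $t=T$.
\end{definition}

A grid law makes at most $n$ pushes, so the controlled equation has a unique strong solution. We denote its cost by $J(\Xi)$.

\subsection{Preliminary results}

Except in the proof of Lemma \ref{lem:grid}, $\Pp$ and $\E$ refer from now on to the uncontrolled system $\xi\equiv0$, with the filtration generated by $Z_0$ and $B$. We write $\|\cdot\|_p$ for the norm of $L^p(\Pp)$. For a control $\xi$ on this space, put
\[
R^\xi=\exp\Big(\int_0^T\gamma(Z_t,t,\xi_t)\cdot dB_t-\frac12\int_0^T|\gamma(Z_t,t,\xi_t)|^2dt\Big),\qquad
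B^\xi=B-\int_0^\cdot\gamma(Z_t,t,\xi_t)\,dt .
\]
Under $\Pp^\xi=R^\xi\,\Pp$, the process $B^\xi$ is a Brownian motion and $Z$ solves (\ref{dyn}) driven by $B^\xi$. For the constant control $\xi\equiv y$ we write $R^y$, $B^y$ and $\Pp^y$.

For a function $U$ and a direction $j$ with $y^j<1$, define
\begin{equation}\label{Qdef}
Q_j^U(z,t,y)=\eta\,c_j(z,t)+U(z,t,y+\eta\mathbf e_j)-U(z,t,y).
\end{equation}
Then $Q_j^U/\eta$ is a finite-difference version of the zero-order q-function of \citet{LLY25a}. The grid value function $v$ on $\R^d\times\T\times\Y$ is determined, by backward induction in $t$ and $y$, from
\begin{equation}\label{bell}
\min\Big\{q,\ \min_{j:\,y^j<1}Q_j^v\Big\}=0 .
\end{equation}
Here $q$ is the discrete first-order q-function: $q(z,T,y)=F(z,y)-v(z,T,y)$, and for $t<T$,
\[
q(z,t,y)=\E^y\Big[\int_t^{t^+}H(Z_r,r,y)\,dr+v(Z_{t^+},t^+,y)\,\Big|\,Z_t=z\Big]-v(z,t,y).
\]

\begin{lemma}\label{lem:grid}
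Under Assumption \ref{as1}, $0\le v-V\le C\eta^2$ on $\R^d\times\T\times\Y$, and $\E\,v(Z_0,0,0)\le J^*+C\eta^2$.
\end{lemma}

\begin{proof}
By backward induction, $v$ is the least cost among controls that take values in $\Y$ and move only at times in $\T$. Hence $V\le v$.

Let $\xi$ be any control, on its own filtered space, started at a grid time and a grid level. Let $Z$ be its state. Let $\xi'$ be a second control on the same space with the same initial value, and suppose that
\[
\int|\xi'_r-\xi_r|^2dr+|\xi'_T-\xi_T|^2\le\kappa^2\quad\text{a.s.}
\]
for a constant $\kappa\le C$. Put $\Gamma_r=\gamma(Z_r,r,\xi'_r)-\gamma(Z_r,r,\xi_r)$, and let $R$ be the stochastic exponential of $\int\Gamma\cdot dB$. After the change of measure with density $R_T$, the same process $Z$ is the state of $\xi'$. In the new space $\xi'$ has cost $J(\xi')=\E[R_T\,\mathcal C(\xi')]$, where $\mathcal C$ denotes the realized cost along $Z$.

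Since $R-1=\int R\,\Gamma\cdot dB$ and $\int|\Gamma|^2dr\le C\kappa^2$, Doob's inequality and It\^o's isometry give
\[
\big\|\sup_r|R_r-1|\big\|_2\le C\kappa,\qquad \Big\|R_T-1-\int\Gamma\cdot dB\Big\|_2\le C\kappa^2 .
\]
By (b) and (c), $c(Z_r,r)$ is an It\^o process with bounded coefficients. Integrating the control cost by parts therefore gives $\|\mathcal C(\xi')-\mathcal C(\xi)\|_2\le C\kappa$. It follows that
\begin{equation}\label{expand}
J(\xi')-J(\xi)=\E\Big[\mathcal C(\xi')-\mathcal C(\xi)+\mathcal C(\xi)\int\Gamma\cdot dB\Big]+O(\kappa^2)=O(\kappa).
\end{equation}

For $u\in[0,1)^m$, take $\xi'=\eta\lfloor\xi/\eta+u\rfloor$, coordinate by coordinate. This is a $\Y$-valued control, we may take $\kappa=C\eta$, and the average of $\xi'_r$ over $u$ equals $\xi_r$. By Taylor's formula and the linearity of the control cost, the averages over $u$ of $\Gamma_r$ and of $\mathcal C(\xi')-\mathcal C(\xi)$ are bounded by $C\eta^2$. Averaging (\ref{expand}) shows that $J(\xi')\le J(\xi)+C\eta^2$ for some $u$.

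Now postpone each move of $\xi'$ to the first grid time at or after it. This leaves the terminal value unchanged and, by monotonicity, changes the control by at most $m\eta^4$ in squared $L^2(dr)$ norm. A second use of (\ref{expand}), with $\kappa=C\eta^2$, shows that the cost changes by at most $C\eta^2$. Taking the infimum over $\xi$ proves both upper bounds.
\end{proof}

Given a grid law $\Xi$ and a path $Z$, let $\xi$ be the control obtained by applying $\Xi$ to that path. Let $\nu\le n$ be the number of pushes, $\tau_1\le\dots\le\tau_\nu$ their times, and $y_1,\dots,y_\nu$ the levels reached. Set $\tau_0=0$, $y_0=0$ and $\tau_{\nu+1}=T$. For a function $U$, write $U_i=U(Z_{\tau_i},\tau_i,y_i)$. The temporal difference over the $i$-th stay, with running and terminal costs read at a level $y$, is
\begin{equation}\label{TD}
\Delta_i(U,y)=\int_{\tau_i}^{\tau_{i+1}}H(Z_t,t,y)\,dt-U_i+
\begin{cases}
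c(Z_{\tau_{i+1}},\tau_{i+1})\cdot(y_{i+1}-y_i)+U_{i+1},& i<\nu,\\
F(Z_T,y),& i=\nu .
\end{cases}
\end{equation}
Let $a_i$ be the sum of $q$ over all waits at level $y_i$ (the final stop counts as a wait), plus $Q_j^v$ at the push that leaves $y_i$ if $i<\nu$. By (\ref{bell}), $a_i\ge0$. Put $A=\sum_{i\le\nu}a_i$.

\begin{lemma}\label{lem:dec}
Under Assumption \ref{as1}, for every grid law $\Xi$ there is a progressively measurable process $\zeta$ such that
\begin{equation}\label{dec}
\Delta_i(v,y_i)=a_i+\int_{\tau_i}^{\tau_{i+1}}\zeta_t\cdot dB^\xi_t,\qquad 0\le i\le\nu .
\end{equation}
Moreover, $J(\Xi)=\E\,v(Z_0,0,0)+\E[R^\xi A]$, and $\|A\|_4+\|(\int_0^T|\zeta_t|^2dt)^{1/2}\|_4\le C$.
\end{lemma}

\begin{proof}
At a push, the cost paid plus the change in $v$ equals $Q_j^v$. At a wait, it equals $q$ plus a bounded $\Pp^\xi$-martingale difference. The predictable representation property is preserved by the change of measure, which gives $\zeta$ and (\ref{dec}). Summing over $i$, the realized cost equals
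\begin{equation}\label{total}
v(Z_0,0,0)+A+\int_0^T\zeta_t\cdot dB_t^\xi ,
\end{equation}
and the formula for $J(\Xi)$ follows.

Write $A=\sum_{t\in\T}A_t$, where the $\mathcal F_t$-measurable term $A_t\ge0$ collects the decisions taken at time $t$. The same identity started at $t$ gives $\E^\xi[\sum_{r\ge t}A_r\mid\mathcal F_t]\le2\bar K$. Since $A^p\le p!\sum_{t_1\le\dots\le t_p}A_{t_1}\cdots A_{t_p}$, successive conditioning gives $\E^\xi A^p\le p!\,(2\bar K)^p$. By (\ref{total}) and the Burkholder--Davis--Gundy inequality, both $A$ and $(\int|\zeta|^2dt)^{1/2}$ are bounded by $C$ in $L^8(\Pp^\xi)$. The Cauchy--Schwarz inequality and $\E^\xi[(R^\xi)^{-2}]\le C$ transfer these bounds to $L^4(\Pp)$.
\end{proof}

\section{Martingale Tests from Passive Episodes}
\label{sec:tests}

The functions $\mu,\sigma,H,F,c$ are unknown. The learner has a class of candidate value functions, about which we assume only the following.

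\begin{assumption}\label{as2}
$\V$ is a finite class of Borel functions $U(z,t,y)$ with $|U|\le\bar K$. It contains a function $U^\circ$ such that, outside an event of $\Pp$-probability at most $\eta^8$,
\[
|U^\circ-V|(Z_t,t,y)\le\eta^2\qquad\text{for all }(t,y)\in\T\times\Y .
\]
\end{assumption}

If $V\in\V$, this approximation condition holds for every $\eta$. Each candidate $U$ defines a grid law $\Xi^U$, whose waiting region is
\begin{equation}\label{law}
W^U=\big\{(z,t,y):\ Q_j^U(z,t,y)>\Lambda\eta^2\ \text{ for every $j$ with }y^j<1\big\}.
\end{equation}
Outside $W^U$, the law pushes in the first direction $j$ for which the inequality fails.

\subsection{Replay and test statistics}

\begin{definition}[passive episode]
Draw $Y$ uniformly from $[0,1]^m$, independently of the initial state and the noise. Push to $Y$ at time zero and take no further action. The learner records $Y$, the states $Z_t$ and quoted prices $c(Z_t,t)$ for $t\in\T$, the running cost accrued over each grid interval, and the terminal cost.
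\end{definition}

We write $\Ed$ for the expectation over one passive episode. Thus a statistic $S(Y)$ of the episode has
\[
\Ed S=\int_{[0,1]^m}\E[R^yS(y)]\,dy .
\]
Any law $\Xi^{U'}$ can be \emph{replayed} on the recorded path, starting from level $0$. The resulting $\nu,\tau_i,y_i$ are computable from the record, and so are the differences $\Delta_i(U,Y)$. These differences are informative when $y_i$ is close to $Y$, and a kernel selects those indices.

Let $1/\delta=\lceil\Lambda\eta^{-1/s}\rceil$, and partition $[0,1]^m$ into cubes of side $\delta$. Let $\K(y,y')$ be the kernel of the orthogonal projection of $L^2([0,1]^m)$ onto the functions that are polynomials of degree less than $s$ on each cube. It vanishes unless $y$ and $y'$ lie in the same cube, and
\begin{equation}\label{ker}
|\K|\le C\delta^{-m},\qquad \int\K(y,y')P(y)\,dy=P(y')\quad\text{for polynomials $P$ of degree less than $s$.}
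\end{equation}
A \emph{weight sequence} $\phi$ has terms $\phi_i\in[0,1]$ that are Borel functions of $(i,Z_{\tau_i},\tau_i,y_i)$. Replaying a law $\Xi$, we form
\begin{equation}\label{stat}
S(U,\Xi,\phi)=\sum_{i=0}^{\nu}\K(Y,y_i)\,\phi_i\,\Delta_i(U,Y).
\end{equation}
The set $\mathcal S(U)$ of \emph{tests} of a candidate $U$ consists of the following statistics, for $U'\in\V$ and $0\le k\le n$:
\begin{align}
-&S\big(U,\Xi^{U'},1_{\{i\ge k,\ U_i>U'_i\}}\big),\label{T1}\\
&S\big(U,\Xi^{U},1_{\{i\ge k,\ U_i<U'_i\}}\big),\label{T2}\\
&S\big(U,\Xi^{U},1_{\{i\le k\}}\big).\label{T3}
\end{align}
A positive mean in (\ref{T1}) suggests that a rival law does better than $U$ allows. A positive mean in (\ref{T2}) or (\ref{T3}) suggests that the law of $U$ does worse than $U$ predicts. The population loss is
\[
\ell(U)=\max_{S\in\mathcal S(U)}\Ed S .
\]

\subsection{The tests at the optimal value function}

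We first show that the kernel reproduces the unknown likelihood ratios. Let $\bar R$ be the largest of the values $R^{y'}$, $y'\in\Y$, and of the averages of $R^y$ over the cubes. By (\ref{ker}),
\begin{equation}\label{kerR}
\int|\K(y,y')|R^y\,dy\le C\bar R,\qquad \int\K(y,y')^2R^y\,dy\le C\delta^{-m}\bar R .
\end{equation}
For $\psi$ equal to $1$, $H(Z_t,t,\cdot)$, $\gamma(Z_t,t,\cdot)$ or $F(Z_T,\cdot)$, define
\[
b(\psi)=\max_{y'\in\Y}\Big|\int\K(y,y')\frac{R^y}{R^{y'}}\psi(y)\,dy-\psi(y')\Big|,\qquad
w(y')=\int\K(y,y')R^y\,dy .
\]

\begin{lemma}\label{lem:ker}
Under Assumption \ref{as1}, the following hold.\\
(1) $\|b(\psi)\|_4\le C\eta$ uniformly in $t$, and $\|\bar R\|_4\le e^{C\Lambda}$.\\
(2) There is an event $\Omega_0$ with $\Pp(\Omega_0^c)\le2\eta^8$ on which, for all neighboring $y',y''\in\Y$,
\[
R^{y'}\ge e^{-C\Lambda},\qquad w(y')>0,\qquad |w(y'')-w(y')|\le C\Lambda\eta\,w(y').
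\]
\end{lemma}

\begin{proof}
A stochastic integral with quadratic variation at most $\kappa^2$ is sub-Gaussian with variance parameter $\kappa^2$. By (b), the map $y\mapsto\log R^y$ is $C^s$ with values in every $L^p$, and its derivatives are obtained by differentiating the integrands. Hence, for $p\ge2$ and $1\le|a|\le s$,
\begin{equation}\label{Lp}
\|\partial^a_y\log R^y\|_p\le C\sqrt p,\qquad \|R^y/R^{y'}\|_p\le\exp\big(C+Cp|y-y'|^2\big).
\end{equation}

Take $p=8\Lambda^2$. Then $p\delta^2\le8$ and $p^{s/2}\delta^s\le C\eta$. A derivative of order $s$ of $\psi(y)R^y$ equals $R^y$ times a sum of products, each consisting of one derivative of $\psi$ and at most $s$ derivatives of $\log R^y$. By (\ref{Lp}) and H\"older's inequality, the derivatives of order $s$ of $\psi(y)R^y/R^{y'}$ have $L^p$ norm at most $Cp^{s/2}$ for $y$ in the cube of $y'$. Taylor's formula at $y'$ and (\ref{ker}) now show that each term in the maximum defining $b(\psi)$ has $L^p$ norm at most $C\eta$.

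The maximum of $M$ random variables has $L^p$ norm at most $M^{1/p}$ times the largest of their norms. All the maxima considered here have $M\le e^{C\Lambda^2}$. Therefore
\begin{equation}\label{maxes}
\|b(\psi)\|_p\le C\eta,\qquad
\Big\|\max_{y',y''\text{ neighbors}}|\log R^{y'}-\log R^{y''}|\Big\|_p\le C\Lambda\eta .
\end{equation}
The same bound on maxima with exponent $4\Lambda$, together with $\|R^y\|_{4\Lambda}\le e^{C\Lambda}$, gives $\|\bar R\|_4\le e^{C\Lambda}$. This proves (1).

Let $\Omega_0$ be the event on which the two variables in (\ref{maxes}), with $\psi=1$, are at most $e$ times the stated bounds. Markov's inequality gives $\Pp(\Omega_0^c)\le2e^{-p}=2\eta^8$. On $\Omega_0$ we have $|w(y')/R^{y'}-1|\le C\eta\le1/2$, and the claims about $w$ follow. Finally, $R^0=1$ and every $y'\in\Y$ is at most $n$ steps from $0$, so $|\log R^{y'}|\le C\Lambda$ on $\Omega_0$.
\end{proof}

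The next result computes the mean of a test at $U^\circ$. The $i$-th term carries the weight $R^{y_i}$, as though the level had been $y_i$ since time zero. The correct weight for the replayed law would be $R^\xi$.

\begin{proposition}\label{prop:mean}
Let Assumptions \ref{as1} and \ref{as2} hold. For every grid law $\Xi$ and weight sequence $\phi$, the statistic $S=S(U^\circ,\Xi,\phi)$ satisfies
\begin{equation}\label{meanvar}
\Big|\Ed S-\E\sum_{i\le\nu}\phi_iR^{y_i}a_i\Big|\le e^{C\Lambda}\eta,\qquad \Ed S^2\le e^{C\Lambda}\delta^{-m}.
\end{equation}
In particular, $\Ed S\ge-e^{C\Lambda}\eta$. If $\Xi=\Xi^{U^\circ}$, then also $\Ed S\le e^{C\Lambda}\eta$. Consequently, $\ell(U^\circ)\le e^{C\Lambda}\eta$.
\end{proposition}

\begin{proof}
Let $\theta=\max_{\T\times\Y}|U^\circ-v|(Z_t,t,y)$. By Lemma \ref{lem:grid} and Assumption \ref{as2}, $\theta\le C\eta^2$ outside an event of probability at most $\eta^8$. Since $\theta\le2\bar K$ always, $\|\theta\|_4\le C\eta^2$.

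Write $\bar\phi_t=\phi_i$ on $[\tau_i,\tau_{i+1})$, and set
\begin{align*}
r_t(y)&=H(Z_t,t,y)-H(Z_t,t,\xi_t)+\zeta_t\cdot\big(\gamma(Z_t,t,y)-\gamma(Z_t,t,\xi_t)\big),\\
r_*(y)&=F(Z_T,y)-F(Z_T,\xi_T).
\end{align*}
Expressing $dB^\xi$ in (\ref{dec}) through $dB^y$, we obtain
\begin{equation}\label{Sdec}
\begin{aligned}
S(y)={}&\int_0^T\K(y,\xi_t)\bar\phi_t\,\zeta_t\cdot dB^y_t+\sum_{i\le\nu}\K(y,y_i)\phi_ia_i\\
&+\int_0^T\K(y,\xi_t)\bar\phi_t\,r_t(y)\,dt+\K(y,\xi_T)\phi_\nu r_*(y)+\rho(y),
\end{aligned}
\end{equation}
where $|\rho(y)|\le2\theta\sum_{i\le\nu}|\K(y,y_i)|$ accounts for replacing $U^\circ$ by $v$.

\medskip\noindent
\textit{(i) The mean:} The first term in (\ref{Sdec}) has zero mean under $\Pp^y$; it is square integrable by Lemma \ref{lem:dec}. The second term contributes $\E\sum\phi_iw(y_i)a_i$. This differs from the sum in (\ref{meanvar}) by at most $\E[\bar R\,b(1)A]\le e^{C\Lambda}\eta$. For the third and fourth terms, note that for all $y'\in\Y$,
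\[
\Big|\int\K(y,y')R^y\big(\psi(y)-\psi(y')\big)dy\Big|\le\bar R\big(b(\psi)+Kb(1)\big).
\]
By Lemma \ref{lem:ker}(1), the right-hand side has $L^2$ norm at most $e^{C\Lambda}\eta$. These two terms therefore contribute at most
\[
e^{C\Lambda}\eta\Big(1+\int_0^T\big\|1+|\zeta_t|\big\|_2\,dt\Big)\le e^{C\Lambda}\eta
\]
in absolute value. By (\ref{kerR}), the last term contributes at most $C(n+1)\E[\theta\bar R]\le e^{C\Lambda}\eta$.

\medskip\noindent
\textit{(ii) The second moment:} By It\^o's isometry under $\Pp^y$ and (\ref{kerR}), the first term in (\ref{Sdec}) has second moment at most
\[
C\delta^{-m}\,\E\Big[\bar R\int_0^T|\zeta_t|^2dt\Big]\le e^{C\Lambda}\delta^{-m}.
\]
The sum of the other terms is bounded in absolute value by $\sum_{y'\in\Y}|\K(y,y')|\,\Pi(y')$, with random masses $\Pi(y')\ge0$ that do not depend on $y$. Their total $|\Pi|$ is at most
\[
A+2(n+1)\theta+C\Big(1+\int_0^T|\zeta_t|\,dt\Big),
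\]
so its $L^4$ norm is at most $C$. By Minkowski's inequality in $L^2(R^ydy)$ and (\ref{kerR}), the second moment of this sum is at most $C\delta^{-m}\E[\bar R\,|\Pi|^2]\le e^{C\Lambda}\delta^{-m}$.

\medskip\noindent
\textit{(iii) The law $\Xi^{U^\circ}$:} As $\eta\le\eta_0$, the event $\{2\theta\le\Lambda\eta^2\}$ has probability at least $1-\eta^8$. On this event, $|Q_j^{U^\circ}-Q_j^v|\le\Lambda\eta^2$ along the path. When the law waits, every available $Q_j^v$ is therefore positive, and $q=0$ by (\ref{bell}). When it pushes in direction $j$, we have $Q_j^v\le2\Lambda\eta^2$. Thus $A\le2m\Lambda\eta$ on this event, and
\[
\|A\|_2\le2m\Lambda\eta+\|A\|_4\,\eta^2\le C\Lambda\eta .
\]
The sum in (\ref{meanvar}) is then at most $\E[\bar RA]\le e^{C\Lambda}\eta$.

For $U=U^\circ$, the lower bound on $\Ed S$ handles the tests (\ref{T1}), and the upper bound handles (\ref{T2}) and (\ref{T3}). This gives the estimate of $\ell(U^\circ)$.
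\end{proof}

\subsection{A quantitative martingale characterization}

We now prove the converse: a candidate that nearly passes its tests has a nearly optimal law. No regularity of the candidate is needed.

\begin{theorem}\label{thm:char}
Under Assumptions \ref{as1} and \ref{as2}, every $U\in\V$ satisfies
\[
J(\Xi^U)-J^*\le e^{C\Lambda}\big(\eta+\ell(U)^+\big).
\]
\end{theorem}

\begin{proof}
Put $\kappa=\eta+\ell(U)^+$. Along a replayed law $\Xi$, define the gaps $g_i=U_i-U_i^\circ$ for $i\le\nu$. For $i>\nu$, set $g_i=a_i=0$ and $y_i=y_\nu$. In particular, $g_{n+1}=0$. The costs cancel in (\ref{TD}), so
\[
\Delta_i(U,y)-\Delta_i(U^\circ,y)=g_{i+1}-g_i,\qquad i\le\nu .
\]
Let $w_i=w(y_i)1_{\Omega_0}$. For every weight sequence $\phi$,
\begin{equation}\label{diff}
\Big|\Ed S(U,\Xi,\phi)-\Ed S(U^\circ,\Xi,\phi)-\E\sum_{i=0}^nw_i\phi_i(g_{i+1}-g_i)\Big|
\le C(n+1)\,\E[\bar R\,1_{\Omega_0^c}]\le e^{C\Lambda}\eta .
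\end{equation}
By Lemma \ref{lem:ker}(2),
\begin{equation}\label{slow}
w_i\ge0,\qquad |w_i-w_{i-1}|\le C\Lambda\eta\min\{w_i,w_{i-1}\}.
\end{equation}
The variables $w_i$ are not adapted, but only pathwise inequalities will be applied to them.

\medskip\noindent
\textit{Step 1: the positive gap along $\Xi^{U^\circ}$.} Use the test (\ref{T1}) with $U'=U^\circ$, so that $\phi_i=1_{\{i\ge k,\,g_i>0\}}$. Then $\Ed S(U,\Xi^{U^\circ},\phi)\ge-\kappa$, while $\Ed S(U^\circ,\Xi^{U^\circ},\phi)\le e^{C\Lambda}\eta$ by Proposition \ref{prop:mean}. We have
\[
1_{\{g_i>0\}}(g_{i+1}-g_i)\le g_{i+1}^+-g_i^+ .
\]
Hence (\ref{diff}) and summation by parts give
\[
-e^{C\Lambda}\kappa\le\E\sum_{i=k}^nw_i(g_{i+1}^+-g_i^+)
=-\E[w_kg_k^+]+\sum_{i=k+1}^n\E\big[(w_{i-1}-w_i)g_i^+\big].
\]
By (\ref{slow}), for every $k$,
\[
\E[w_kg_k^+]\le e^{C\Lambda}\kappa+C\Lambda\eta\sum_{i=k+1}^n\E[w_ig_i^+].
\]
Since $n\eta=m$, we have $(1+C\Lambda\eta)^n\le e^{Cm\Lambda}$. The discrete Gronwall inequality yields
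\begin{equation}\label{g0}
\E[w_0g_0^+]\le e^{C\Lambda}\kappa .
\end{equation}
The variables $w_0$ and $g_0$ are the same for every replayed law.

\medskip\noindent
\textit{Step 2: the negative gap along $\Xi^U$.} From now on the replayed law is $\Xi^U$. Use the test (\ref{T2}) with $U'=U^\circ$, so that $\phi_i=1_{\{i\ge k,\,g_i<0\}}$. Then $\Ed S(U,\Xi^U,\phi)\le\kappa$, while $\Ed S(U^\circ,\Xi^U,\phi)\ge-e^{C\Lambda}\eta$. The computation of Step 1, with $-g_i$ in place of $g_i$, gives
\begin{equation}\label{gminus}
\max_{0\le k\le n}\E[w_kg_k^-]\le e^{C\Lambda}\kappa .
\end{equation}

\medskip\noindent
\textit{Step 3: the weighted excess cost.} The test (\ref{T3}), together with (\ref{diff}) and (\ref{meanvar}), gives
\[
\E\sum_{i=0}^kR^{y_i}a_i+\E\sum_{i=0}^kw_i(g_{i+1}-g_i)\le e^{C\Lambda}\kappa .
\]
The second sum equals
\[
w_k|g_{k+1}|-2w_kg_{k+1}^--w_0g_0+\sum_{i=1}^k(w_{i-1}-w_i)g_i .
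\]
By (\ref{slow}), (\ref{g0}) and (\ref{gminus}), we have $\E[2w_kg_{k+1}^-+w_0g_0]\le e^{C\Lambda}\kappa$. Therefore
\[
\E\sum_{i=0}^kR^{y_i}a_i+\E\big[w_k|g_{k+1}|\big]\le e^{C\Lambda}\kappa+C\Lambda\eta\sum_{i=0}^{k-1}\E\big[w_i|g_{i+1}|\big].
\]
Both terms on the left are non-negative. Gronwall's inequality, now forward in $k$, gives
\begin{equation}\label{weighted}
\E\sum_{i=0}^nR^{y_i}a_i\le e^{C\Lambda}\kappa .
\end{equation}

\medskip\noindent
\textit{Step 4: the true excess cost.} By (\ref{weighted}) and Lemma \ref{lem:ker}(2), $\E[A1_{\Omega_0}]\le e^{C\Lambda}\kappa$. Since $\gamma$ is bounded, $R^\xi\le e^{C\Lambda}$ on an event $\Omega_1$ with $\Pp(\Omega_1^c)\le\eta^8$. Hence
\[
\E[R^\xi A]\le e^{C\Lambda}\E[A1_{\Omega_0}]+\|R^\xi\|_4\,\|A\|_4\,\Pp(\Omega_0^c\cup\Omega_1^c)^{1/2}\le e^{C\Lambda}\kappa .
\]
Lemmas \ref{lem:grid} and \ref{lem:dec} give $J(\Xi^U)-J^*\le\E[R^\xi A]+C\eta^2$, and the theorem follows.
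\end{proof}

\begin{remark}
Monotonicity and finite fuel enter this proof through $n\eta=m$. Each push changes the unknown weight by a factor $1+O(\Lambda\eta)$, and there are at most $m/\eta$ pushes, however fine the time grid is. So the irreversibility that obstructs randomization also keeps the distortion of the weights under control.
\end{remark}

\section{Learning Algorithm and Sample Complexity}
\label{sec:alg}

\subsection{The algorithm and its guarantee}

Given $N$ independent passive episodes, write $\overline S$ and $\overline{S^2}$ for the sample means of a statistic and of its square. For a confidence level $\alpha\in(0,1)$, put
\begin{equation}\label{emp}
L=\log\frac{12(n+1)|\V|^2}{\alpha},\qquad
\hat\ell(U)=\max_{S\in\mathcal S(U)}\bigg\{\overline S+2\sqrt{\overline{S^2}\,L/N}\bigg\}.
\end{equation}
The square root penalizes irregular candidates, whose tests may have a large variance.

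\begin{algorithm}[h]
\caption{Learning a singular control law by replay}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{INPUT:}}
\begin{algorithmic}
\REQUIRE Class $\V$, smoothness $s$, resolution $\eta$, time grid $\T$, sample size $N$, confidence level $\alpha$.
\STATE Record $N$ independent passive episodes.
\FOR{$U\in\V$}
\STATE Compute the tests (\ref{T1})--(\ref{T3}) on every episode, and compute $\hat\ell(U)$ from (\ref{emp}).
\ENDFOR
\STATE Choose a minimizer $\hat U$ of $\hat\ell$, and return the law $\Xi^{\hat U}$ defined by (\ref{law}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{as1} and \ref{as2} hold with $\eta\le\eta_0$, and let $N\ge L\eta^{-2}\delta^{-m}$. With probability at least $1-\alpha$,
\begin{equation}\label{cert}
J(\Xi^U)-J^*\le e^{C\Lambda}\big(\eta+\hat\ell(U)^+\big)\quad\text{for all }U\in\V,
\end{equation}
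and the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{out}
J(\Xi^{\hat U})-J^*\le e^{C\Lambda}\eta .
\end{equation}
In particular, suppose that $V\in\V$ and $\epsilon\in(0,1/2)$. For a suitable $\eta$, the output is $\epsilon$-optimal with probability at least $1-\alpha$ whenever
\begin{equation}\label{N}
N\ge\epsilon^{-2-m/s}\;e^{C\sqrt{\log(1/\epsilon)}}\;\log\frac{2|\V|}{\alpha}.
\end{equation}
The constants $C$ and $\eta_0$ depend only on $(K,T,m,s)$.
\end{theorem}

\begin{proof}
There are at most $3(n+1)|\V|^2$ tests. By (\ref{ker}), each is bounded in absolute value by $M=C\delta^{-m}/\eta$. Apply Bernstein's inequality to $\pm S$ and $\pm S^2$, using $\Ed S^4\le M^2\,\Ed S^2$, and take a union bound. With probability at least $1-\alpha$, every test satisfies
\[
|\overline S-\Ed S|\le\sqrt{2L\,\Ed S^2/N}+CML/N,\qquad
|\overline{S^2}-\Ed S^2|\le\tfrac12\Ed S^2+CM^2L/N .
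\]
The choice of $N$ gives $ML/N\le C\eta$. On this event, therefore,
\begin{equation}\label{sandwich}
\Ed S-C\eta\le\overline S+2\sqrt{\overline{S^2}\,L/N}\le\Ed S+4\sqrt{L\,\Ed S^2/N}+C\eta .
\end{equation}
The left inequality gives $\ell(U)\le\hat\ell(U)+C\eta$ for all $U$, and Theorem \ref{thm:char} gives (\ref{cert}). The right inequality and Proposition \ref{prop:mean} give
\[
\hat\ell(\hat U)\le\hat\ell(U^\circ)\le e^{C\Lambda}\eta+e^{C\Lambda}\sqrt{L\delta^{-m}/N}\le e^{C\Lambda}\eta ,
\]
which proves (\ref{out}).

For the last claim, take $1/\eta=\lceil\epsilon^{-1}\exp(C'\sqrt{\log(1/\epsilon)})\rceil$. If $C'$ is large enough, then $\eta\le\eta_0$ and $e^{C\Lambda}\eta\le\epsilon$. Since $\delta^{-m}\le(2\Lambda)^m\eta^{-m/s}$ and $L\le C\Lambda^2\log(2|\V|/\alpha)$, condition (\ref{N}) implies $N\ge L\eta^{-2}\delta^{-m}$.
\end{proof}

\begin{remark}
The theorem applies to parametric families, such as neural networks with bounded inputs and weights. Let $\{U^\vartheta:\vartheta\in[0,1]^p\}$ be bounded by $\bar K$, and suppose that $\sup|U^\vartheta-U^{\vartheta'}|\le M|\vartheta-\vartheta'|_\infty$ with $M\ge1$. Take for $\V$ a net of at most $(2M/\eta^2)^p$ parameters. If the family contains $V$, then (\ref{N}) holds with $p\log(2M)$ in place of $\log|\V|$. If it contains only a function within uniform distance $a$ of $V$, we may take $\eta$ of order $\sqrt a$, and (\ref{out}) gives an excess cost of at most $a^{1/2-o(1)}$ as $a\to0$.
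\end{remark}

\begin{remark}
The running time of Algorithm \ref{alg} is quadratic in $|\V|$, hence exponential in $p$ in the preceding remark. We make no claim of computational efficiency, and no claim about the gradient iterations of \citet{LLY25a}. The bound (\ref{cert}) does apply to any member of $\V$, however it was found.
\end{remark}

\subsection{A matching lower bound for all learners}

A \emph{learner} controls $N$ training episodes and then one final episode. Its control may be any non-anticipative function of an independent random seed and of everything observed so far, including complete paths and costs. Its \emph{excess cost} is the expected cost of the final episode minus $J^*$. This definition includes all adaptive and randomized exploration rules.

\begin{theorem}[Lower bound]\label{thm:lower}
For $m\ge1$ and $s\ge2$, there are constants $K,c_0>0$ with the following property. For every integer $D\ge1$ and every $\epsilon\in(0,c_0]$, there is a family of at most $\epsilon^{-Dm/s}$ problems satisfying Assumption \ref{as1}, with $d=2$ and $T=1$, such that every learner with
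\[
N\le c_0\,D\,\epsilon^{-2-m/s}
\]
has excess cost at least $\epsilon$ on one of them. This holds even if the learner knows the family.
\end{theorem}

Let $\V$ consist of the value functions of this family. Then $\log|\V|\le(Dm/s)\log(1/\epsilon)$. Thus, for class sizes of at least $\epsilon^{-m/s}$, the bound (\ref{N}) is minimax optimal in both $\epsilon$ and $\log|\V|$, up to a factor $\epsilon^{-o(1)}$. To compare expected costs, take $\alpha=\epsilon$ in Theorem \ref{thm:upper}.

\begin{proof}
Let $u(x,t)=\E\tanh(x+B_{1-t})$ and $\kappa=\min_{|x|\le1}u_x(x,0)\in(0,1)$. Put $1/r=\lfloor(\kappa/2\epsilon)^{1/s}\rfloor$. For small $c_0$,
\[
\epsilon^{1/s}\le r\le C\epsilon^{1/s},\qquad \kappa r^s/2\ge\epsilon .
\]
Partition $[0,1]^m$ into $r^{-m}$ cubes of side $r$, with centers $\bar y_k$. Fix a smooth function $\psi$, supported in $(-1/2,1/2)^m$, with $0\le\psi\le\psi(0)=1$.

The coordinate $Z^2$ is constant in time and uniform on $\{1,\dots,D\}$. A problem is specified by marking a cube $k(l)$ for each value $l$ of $Z^2$. Its dynamics and costs are
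\[
dZ^1_t=r^s\psi\Big(\frac{\xi_t-\bar y_{k(Z^2)}}{r}\Big)dt+dB_t,\quad Z^1_0=0,\qquad H=0,\quad c=0,\quad F=-\tanh z^1 .
\]
Extend the drift to other values of $z^2$ by linear interpolation, and as a constant outside $[1,D]$. Assumption \ref{as1} holds with $K$ depending only on $m$ and $s$. There are $r^{-mD}\le\epsilon^{-Dm/s}$ problems.

Pushing to the marked center at time zero shows that $J^*\le-u(r^s,0)\le-\kappa r^s$. Let $\Theta_k$ be the time that the learner's control spends in cube $k$ during the final episode. It\^o's formula and $0\le u_x\le1$ give $\E\tanh Z_1^1\le r^s\,\E\Theta_{k(Z^2)}$, where expectations now refer to the learner's experiment. The excess cost is therefore at least
\begin{equation}\label{lowcost}
r^s\big(\kappa-\E\Theta_{k(Z^2)}\big).
\end{equation}

Choose the marks independently and uniformly. Condition on $Z^2=l$ in the final episode, and on all marks other than $k(l)$. Let $\mathsf P_k$ be the law of the seed and the $N+1$ episodes when $k(l)=k$. Let $\mathsf P_0$ be their law when the drift for $Z^2=l$ is removed. If $T_k$ is the total time spent in cube $k$ during episodes with $Z^2=l$, Girsanov's theorem gives
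\[
\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_k)\le\tfrac12r^{2s}\,\mathsf E_0T_k,\qquad \sum_k\mathsf E_0T_k=N/D+1 .
\]
Since $0\le\Theta_k\le1$ and $\sum_k\Theta_k=1$, the inequalities of Pinsker and Jensen yield
\[
r^m\sum_k\mathsf E_k\Theta_k\le r^m+\tfrac12\sqrt{r^{2s+m}(N/D+1)} .
\]
For small $c_0$, the right-hand side is at most $\kappa/2$. By (\ref{lowcost}), the excess cost averaged over the family is at least $\kappa r^s/2\ge\epsilon$.
\end{proof}

The zero price is only a convenience. Setting $c_j=1$ and adding $\sum_j(1-y^j)$ to $F$ raises every cost by the constant $m$.

\subsection{Two examples on the role of the assumptions}

The first example shows that the restriction on the volatility cannot simply be dropped, even for adaptive learners. If the control affects the volatility, a high-dimensional state can record the history of the control.

\begin{proposition}\label{prop:vol}
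Allow $\sigma$ to depend on $y$, and let $m=T=1$. For every integer $p\ge1$, there is a family of $2^p$ problems in dimension $d=2^{11}p^6$ with the following properties. They have $\mu=0$, $H=c=0$, a terminal cost $F(z)\in[0,1]$, and a common volatility $\sigma(t,y)$ with $I\le\sigma\sigma^\top\le2I$. The $y$-derivatives of $\sigma$ are bounded in operator norm, uniformly in $p$. Every learner has excess cost at least $3/4-(N+1)2^{-p}$ on one of these problems.
\end{proposition}

\begin{proof}
Split the state into blocks $Z^1,\dots,Z^p$ of dimension $D=2^{11}p^5$, all started at zero. With $I_k=[(k-1)/p,k/p)$, let
\[
dZ^k_t=\sqrt{1+\xi_t1_{I_k}(t)}\,dB^k_t,\qquad \Psi_k(z)=p\big(|z^k|^2/D-1\big).
\]
For $\omega\in\{0,1\}^p$, put $y_k^\omega=(2k-2+\omega_k)/(2p)$ and
\[
F_\omega(z)=\min\Big\{1,\ 4p\max_k|\Psi_k(z)-y_k^\omega|\Big\}.
\]
The control equal to $y_k^\omega$ on $I_k$ is non-decreasing. Under it, $\Psi_k(Z_1)$ has mean $y_k^\omega$ and variance at most $8p^2/D$. Hence $J^*\le4p\sqrt{8p^3/D}=1/4$.

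The sets $\{F_\omega<1\}$ are disjoint. Run the learner against the terminal cost $F\equiv1$, and draw $\omega$ uniformly and independently. With probability at least $1-(N+1)2^{-p}$, none of the $N+1$ terminal states lies in $\{F_\omega<1\}$. On that event the run against $F_\omega$ is identical, and its final episode costs $1$.
\end{proof}

The second example shows that the candidate value functions are essential. With passive data, it does not help to know that one of two given laws is optimal.

\begin{proposition}\label{prop:laws}
Let $m=T=1$, $s\ge2$ and $\kappa=\E\tanh(1+B_1)>0$. For every $d\ge2$, there is a family of problems satisfying Assumption \ref{as1}, with $K$ depending only on $s$, in each of which it is optimal either to spend all the fuel at time $0$ or to spend it all at time $1$. Every learner whose training episodes are passive has excess cost at least $\kappa/2-N(N+1)2^{-d}$ on one of these problems.
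\end{proposition}

\begin{proof}
Write $Z=(Z',Z'')\in\R\times\R^{d-1}$, where $Z'_0=0$ and $Z''$ is constant in time and uniform on $\{0,1\}^{d-1}$. A problem is specified by a sign $\omega$ and a function $\chi:\{0,1\}^{d-1}\to\{-1,1\}$, extended to a Lipschitz function with values in $[-1,1]$. Let $H=c=0$ and
\begin{align*}
dZ'_t&=\omega\chi(Z'')(1-2\xi_t)_+^{s+1}\,dt+dB_t,\\
F(z,y)&=(2y-1)_+^{s+1}\chi(z'')\tanh z'+2(s+1)(1-y).
\end{align*}
The function $F$ is non-increasing in $y$. The realized cost is therefore at least
\[
F(Z_1,1)=\chi(Z'')\tanh Z_1'=\tanh\Big(\omega\int_0^1(1-2\xi_t)_+^{s+1}dt+\chi(Z'')B_1\Big),
\]
with equality if $\xi_1=1$. If $\omega=1$, spending all the fuel at time $0$ is optimal and $J^*=0$. If $\omega=-1$, spending it all at time $1$ is optimal and $J^*=-\kappa$.

Choose $\omega$ and the values of $\chi$ as independent fair signs. With probability at least $1-N(N+1)2^{-d}$, the $N+1$ values of $Z''$ are distinct. Condition on such values and on the training levels. A passive episode depends on the problem only through $\omega\chi(Z'')$ if $Y\le1/2$, and only through $\chi(Z'')$ if $Y>1/2$. Given the training data, the path of the final episode depends on the problem only through its own value of $\omega\chi(Z'')$. These $N+1$ signs are jointly independent of $\omega$.

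Consequently, in the final episode, $\chi(Z'')$ is a fair sign independent of $Z'_1$, and $F(Z_1,1)$ has conditional mean zero. Since $F\ge-1$, the learner's average cost is at least $-N(N+1)2^{-d}$. The average of $J^*$ is $-\kappa/2$, which proves the claim.
\end{proof}

\end{document}
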